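# Importance Overfitting in Decision Trees: A Sharp Depth-Free Rate

Claude

*Autonomous unpublished manuscript*

## Abstract

Mean decrease in impurity (MDI), the standard importance score of decision trees and random forests, gives credit to features that carry no signal. Consider trees of depth $d$ on $p$ features, with at least $m$ of the $n$ observations in each leaf. The known lower and upper bounds on the worst-case credit are of order $(\log p)/m$ and $d\log(np)/m$. We close this gap. With unrestricted depth the order is $\min\{1,\log(2p)/m\}$, free of both $d$ and $n$, and we also determine it for every depth limit $d\ge2$. The upper bound holds for any feature distribution and any rule for choosing axis-parallel splits, and it controls the scores of informative features as well. The proof treats each split as a gap between two groups of random size, following the analysis of fairness overfitting by Laakom et al. (2025). It also bounds the estimation error of trees that reuse their training labels.

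## 1. Introduction

A tree scores a feature by adding up the impurity removed by the splits on that feature (Breiman et al., 1984). The same data choose the splits and measure their effect, so useless features receive positive scores (Strobl et al., 2007). The usual safeguards are a minimum leaf size and a depth limit.

**How much importance can a tree give to noise?** Let $G_0(T)$ be the total score that a tree $T$ gives to null features. Li et al. (2019, Theorem 1) studied uniform features, mutually independent null features, a bounded regression function and Gaussian noise. They proved
$$
\mathbb E\sup_T G_0(T)\le C\,\frac{d\log(np)}{m}.
$$
For unrestricted depth and $m\ge C\log(np)$, they proved a lower bound of order $(\log p)/m$. To our knowledge the gap has remained open. It can be polynomial: the depth can reach order $n/m$, and then the upper bound says nothing unless $m$ exceeds $\sqrt n$.

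Our approach comes from a different problem. Laakom et al. (2025) study overfitting of the demographic parity gap, a difference of averages over two groups of random size. They bound the effect of one observation by the inverse of a harmonic mean of the group counts. They then add the squared effects, as in the Efron–Stein inequality, and pay for adaptivity by a change of measure on a supersample. The impurity removed by a split is a squared gap of this kind, weighted by the harmonic mean of the counts. We apply their scheme to all the nested gaps of a tree at once. Appendix A discusses further related work.

The results are the following.

- We bound the error of all impurity decreases of a tree by its number of leaves and a conditional mutual information (Theorem 1).
- We prove a distribution-free bound, uniform over trees, of order $\log(2p)/m$ (Theorem 2).
- We prove matching lower bounds for every leaf size and every depth limit $d\ge2$ (Theorem 3 and Corollary 1). Greedy splitting attains the same order when there are enough features (Theorem 4).
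- We obtain the same upper bound for the estimation error of tree predictions (Theorem 5).

**Notations:** The letters $c,C$ denote positive absolute constants, and $\asymp$ means equality up to such constants. We write $H(a,b)=ab/(a+b)$ and use the convention $0/0=0$. For a measure $Q$, we write $Q(g)=\int g\,dQ$. The norm $\|\cdot\|$ is Euclidean.

## 2. Importance Generalization Error

### 2.1 Problem Formulation

The sample $S$ consists of $n$ independent pairs $Z_i=(X_i,Y_i)\in\mathbb R^p\times\mathbb R$ with law $P$ and empirical measure $P_n$. We assume
$$
Y=f(X)+\varepsilon,\qquad |f|\le M,\qquad \mathbb E[e^{\lambda\varepsilon}\mid X]\le e^{\lambda^2\sigma^2/2}\quad(\lambda\in\mathbb R),
$$
and put $K^2=M^2+\sigma^2$. The law of $X$ is arbitrary.

Each internal node $v$ of a tree has a feature $j_v$ and a threshold $\theta_v$. Its children are $v0=v\cap\{x_{j_v}\le\theta_v\}$ and $v1=v\setminus v0$. The letter $\ell$ always denotes a leaf. For a probability measure $Q$ and a function $g$, let $Q_v=Q(v)$ and $g^Q_v=Q(g1_v)/Q_v$. The weighted gap at $v$ is
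$$
c_v(Q,g)=\sqrt{H(Q_{v0},Q_{v1})}\,\big(g^Q_{v0}-g^Q_{v1}\big).
$$
Its square equals $Q_{v0}(g^Q_{v0})^2+Q_{v1}(g^Q_{v1})^2-Q_v(g^Q_v)^2$. Summing over the internal nodes $w$ of the subtree rooted at $v$ gives
$$
\sum_{w}c_w(Q,g)^2=\sum_{\ell\text{ under }v}Q_\ell(g^Q_\ell)^2-Q_v(g^Q_v)^2. \tag{1}
$$

The importance of feature $j$ is
$$
\mathrm{MDI}_j(T)=\sum_{v:\,j_v=j}c_v(P_n,y)^2 .
$$
For binary labels this is Gini importance, up to a constant factor. The population importance $\mathrm{MDI}^*_j(T)$ of the same tree uses $P$ in place of $P_n$.

**Definition 1.** The importance generalization error of a tree is
$$
\mathrm{gen}(T)=\sum_v\big(c_v(P_n,y)-c_v(P,y)\big)^2 .
$$

A set of features is *null* if these features are jointly independent of the vector formed by $Y$ and the other features. Let $G_0(T)$ be the sum of $\mathrm{MDI}_j(T)$ over such a set. Cells are boxes, so $c_v(P,y)=0$ at every split on a null feature. This and the triangle inequality give
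$$
G_0(T)\le\sum_{j=1}^p\Big(\sqrt{\mathrm{MDI}_j(T)}-\sqrt{\mathrm{MDI}^*_j(T)}\Big)^2\le\mathrm{gen}(T). \tag{2}
$$

For positive integers $t,m$ with $tm\le n$, let $\mathcal T(t,m)$ be the set of trees with at most $t$ leaves, each containing at least $m$ observations.

To cover feature subsampling, each position in the infinite binary tree may carry a list of at most $q$ permitted features, drawn independently of the data. We condition on these lists. The case $q=p$ imposes no restriction. By right-continuity in the thresholds, all suprema below can be taken over rational thresholds and are measurable.

### 2.2 Key Challenges

- **Nested groups.** An observation enters the gap of every node on its path. Treating nodes separately charges each one for all its ancestors, which produces the factor $d$.
- **Random counts.** The signal $f$ contributes to null splits through fluctuations of the design. In an adaptively chosen cell, the count can be far below its expectation.
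- **Free thresholds.** A split has up to $n$ positions. When $f=0$, a union bound over whole trees gives $\log(np)/m$. Removing $n$ requires approximating thresholds, and moving one threshold alters the cells below it.

## 3. General Methodology

The first step replaces nested gaps by a sum over disjoint leaves. For probability measures $P,Q$, define
$$
D_T(g)=\sum_\ell\frac{\big(Q(g1_\ell)-P(g1_\ell)\big)^2}{Q_\ell+P_\ell}.
$$

**Lemma 1.** If $|g|\le B$, then for all $P$, $Q$ and $T$,
$$
\sum_v\big(c_v(Q,g)-c_v(P,g)\big)^2\le4D_T(g)+196B^2D_T(1).
$$

The proof is in Appendix B.1. The lemma is deterministic and assumes nothing about depth, balance or cell masses. From now on, $D_T$ is taken with $Q=P_n$.

The second step uses the supersample of Steinke and Zakynthinou (2020). Let $\tilde Z=(Z_i^0,Z_i^1)_{i\le n}$ consist of $2n$ independent draws from $P$. Let $R$ be independent of $\tilde Z$ and uniform on $\{0,1\}^n$, and put $Z_i=Z_i^{R_i}$. Define $\xi\in\mathbb R^{2n}$ by
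$$
\xi_{i,b}=(-1)^{b+R_i}g(Z_i^b).
$$
For vectors indexed by a finite set of points, $\Pi_T$ denotes the orthogonal projection onto the vectors that are constant on each leaf.

**Lemma 2.** Let $|g|\le B$, and let $T$ be a fixed tree with at most $t$ leaves. Then:

- (a) $nD_T(g)\le\mathbb E[\|\Pi_T\xi\|^2\mid S,R]$.
- (b) $\mathbb E[e^{\langle a,\xi\rangle}\mid\tilde Z]\le e^{B^2\|a\|^2}$ for all $a\in\mathbb R^{2n}$.
- (c) $\mathbb E[\exp(\|\Pi_T\xi\|^2/(8B^2))\mid\tilde Z]\le2^{t/2}$.

The proof is in Appendix B.2. This is where count-dependent sensitivity enters. If a leaf holds $N_\ell$ supersample points, one selector changes its normalized sum by $O(B/\sqrt{N_\ell})$. At most $N_\ell$ selectors affect it. The squared effects therefore add up to $O(B^2)$ per leaf, whatever the counts are.

*Remark 1.* Laakom et al. pass from a variance bound to an exponential moment. A variance bound alone does not justify that step, and we use their idea without relying on their statements. We divide by the pooled count $N_\ell$, which no selector changes, so the sensitivities are deterministic given $\tilde Z$.

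## 4. Impurity Importance

### 4.1 Conditional Mutual Information-based Bounds

Let a possibly randomized algorithm produce $T$ from $S$. Write $\pi_T$ for the partition of the $2n$ supersample indices into its leaves.

**Theorem 1 (CMI bound).** If $|Y|\le B$ and $T$ has at most $t$ leaves, then
$$
\mathbb E\,\mathrm{gen}(T)\le\frac{1600B^2}{n}\Big(I(\pi_T;R\mid\tilde Z)+\frac t2\Big).
$$

The proof, in Appendix C.1, also applies to oblique and categorical splits.

To bound the information, we describe each split by the size of its smaller child. Consider $N$ points with no ties in any coordinate. Call a tree on these points *$r$-rounded* if the size of the smaller child of every node is a multiple of $r$, possibly zero.

**Lemma 3.** The $r$-rounded trees with at most $t$ leaves induce at most
$$
\Big(100\,q\,\big(1+\tfrac{N}{rt}\big)^2\Big)^t
$$
partitions of the points.

The proof is in Appendix C.2. Take $r=1$, $q=p$ and $t=\lfloor n/m\rfloor$. Theorem 1 then gives a bound of order $\log(2pm)/m$, so depth and sample size have already disappeared.

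### 4.2 Uniform Bounds

The remaining $\log m$ pays for locating thresholds exactly. The next lemma shows that rounding errors do not accumulate with depth.

**Lemma 4.** For every tree $T$ on $N$ points without ties and every integer $r\ge1$, there is an $r$-rounded tree $T'$ with the same shape and split features such that corresponding leaves differ in at most $4p(r-1)$ points.

Chaining over $r$ gives a bound for every fixed design.

**Lemma 5.** Fix $N\ge tm$ points in $\mathbb R^p$, and define $\mathcal T(t,m)$ with respect to them. Suppose $\zeta\in\mathbb R^N$ satisfies $\mathbb Ee^{\langle a,\zeta\rangle}\le e^{\|a\|^2/2}$ for all $a$. Then
$$
\log\mathbb E\exp\Big(\frac1C\sup_{T\in\mathcal T(t,m)}\|\Pi_T\zeta\|^2\Big)\le t\log\frac{2q\min(m,p)N}{tm}.
$$

The proofs are in Appendices C.3 and C.4. Together with Lemmas 1 and 2, they yield the main upper bound.

**Theorem 2 (Uniform bound).** Let
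$$
\rho=\frac tn\log\frac{2q\min(m,p)\,n}{tm}.
$$
Then
$$
\mathbb E\sup_{T\in\mathcal T(t,m)}\mathrm{gen}(T)\le CK^2\min\{1,\rho\}.
$$
With probability at least $1-\delta$, the supremum is at most $CK^2\big(\rho+\log(1/\delta)/n\big)$.

The proof is in Appendix C.5.

*Remark 2.* Since $x\log(1/x)\le1/e$, we always have $\rho\le C\log(2p)/m$. We also have $\rho\le C\log(2qm)/m$. Thus a forest that examines few features per split has small importance bias however large $p$ is.

## 5. Tightness

Throughout this section, $q=p$.

**Theorem 3 (Lower bound).** Let $X$ be uniform on $[0,1]^p$, and let $Y\sim N(0,\sigma^2)$ be independent of $X$, so that all features are null. If $4\le t\le n/m$, then
$$
\mathbb E\sup_TG_0(T)\ge c\sigma^2\min\Big\{1,\frac tn\log\frac{2pn}{tm}\Big\},
$$
where the supremum is over trees in $\mathcal T(t,m)$ of depth at most $\log_2t$.

The proof is in Appendix D.1. A tree of depth at most $d$ has at most $2^d$ leaves. Hence (2) and Theorems 2 and 3 answer the question of Section 1.

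**Corollary 1.** Let $d\ge2$, $n\ge4m$ and $t=\min\{2^d,\lfloor n/m\rfloor\}$. Over laws with $M,\sigma\le1$ and trees of depth at most $d$ with at least $m$ observations per leaf,
$$
\sup_P\ \mathbb E\sup_TG_0(T)\asymp\min\Big\{1,\frac tn\log\frac{2pn}{tm}\Big\}.
$$
Without a depth limit, the order is $\min\{1,\log(2p)/m\}$. The same holds with $\mathrm{gen}$ in place of $G_0$.

The law in Theorem 3 belongs to the model of Li et al., so the corollary also holds within that model. With unrestricted depth, the worst-case bias vanishes if and only if $m/\log(2p)\to\infty$.

We next consider a standard algorithm. For $\alpha\in[0,1/3]$, the *greedy tree* splits every node holding $n_v\ge2m$ observations. It maximizes the impurity decrease among splits that leave at least $\max(m,\alpha n_v)$ observations on each side. The case $\alpha=0$ is CART. The depth is at most $D=\min\{n/m,\ \alpha^{-1}\log n\}$.

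**Theorem 4 (Greedy trees).** Let $X$ be uniform on $[0,1]^p$, and let $Y$ be an independent uniform sign. Suppose $n\ge\max(64,2m)$ and $p\ge C(D\log n)^2$. With probability at least $1/2$, the greedy tree satisfies
$$
G_0(T)\ge c\min\{1,(\log p)/m\}.
$$

The proof is in Appendix D.2. For fixed $\alpha>0$, a number of features of order $\log^4n$ suffices.

## 6. Extension to Predictions and Forests

Let $\hat f_T$ equal the sample mean of $Y$ on each leaf, clipped to $[-M,M]$. Let $f_T$ equal the population mean on each leaf. By orthogonality,
$$
\|\hat f_T-f\|_{L^2(P)}^2=\|\hat f_T-f_T\|_{L^2(P)}^2+\|f_T-f\|_{L^2(P)}^2 .
$$

**Theorem 5.** Both conclusions of Theorem 2 hold with $\|\hat f_T-f_T\|^2_{L^2(P)}$ in place of $\mathrm{gen}(T)$.

The proof is in Appendix C.5. In fixed dimension, the estimation error is therefore $O(1/m)$ even when the splits are chosen by looking at the labels.

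Taking $\delta=n^{-2}$ and applying the Borel–Cantelli lemma shows that this error tends to zero almost surely, uniformly over trees, whenever $K$ is bounded and $m/\log(2p)\to\infty$. Consistency then depends only on the approximation error $\|f_T-f\|_{L^2(P)}$.

The expectation bounds for $G_0$ and for the estimation error pass to averages of trees by convexity. For bounded responses, Theorem 2 also covers a tree grown on a bootstrap sample of size $n$, provided each leaf holds at least $m$ distinct observations. To see this, apply it once with $P_n$ as the population and once with $P$, and use the triangle inequality.

## 7. Conclusion & Future Work

We have determined the worst-case overfitting of impurity importance up to absolute constants, in terms of the sample size, dimension, leaf size and depth limit. Once a leaf size is imposed, unlimited depth costs only $\log(2p)/m$.

Two finer questions remain. Theorem 4 needs many features, especially for $\alpha=0$, and we have not shown that CART attains the worst-case order in every dimension. We also have not shown that the factor $\min(m,p)$ in Theorem 2 is needed when $q$ is much smaller than $p$.

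## A. Extra Related Work

**Impurity importance.** The closest result is that of Li et al. (2019). They, Zhou and Hooker (2021) and Agarwal et al. (2023) also propose corrected scores. Scornet (2023) identifies limits of MDI in particular regression models.

**Adaptive partitions.** Classical consistency results for label-dependent trees require leaf sizes growing faster than $\log n$ (Breiman et al., 1984; Lugosi and Nobel, 1996). The analyses of Scornet et al. (2015) and Klusowski and Tian (2024) carry powers of $\log n$, but also control the approximation error, which we do not study. Wager and Walther (2015) obtain the squared rate $(\log n)(\log p)/m$ in the stronger supremum norm, for balanced splits and under density bounds. Leboeuf et al. (2020) count tree partitions. Dyadic trees avoid the cost of thresholds by fixing them in advance (Scott and Nowak, 2006).

**Borrowed tools.** The $c_v$ are unbalanced Haar coefficients (Girardi and Sweldens, 1997), used for trees by Klusowski and Tian and by Agarwal et al. Symmetrization with pooled counts goes back to the relative deviation bounds of Vapnik and Chervonenkis (1974). Appendix B.1 contains the standard proof of the martingale Carleson embedding inequality. Charging a split to its smaller child is a familiar device in the analysis of algorithms. Wager and Walther approximate individual cells at a resolution tied to their size, whereas Lemma 4 approximates all cells of a tree together.

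## B. Proofs of the Lemmas in Section 3

### B.1 Proof of Lemma 1

Put $\nu=(P+Q)/2$. We compare $Q$ with $\nu$. For nodes with $\nu_v>0$, define
$$
h_v=\frac{Q_v}{\nu_v}\in[0,2],\qquad u_v=h_v-1,\qquad s_v=\frac{(Q-\nu)(g1_v)}{\nu_v}.
$$
Then $h_vg_v^Q=g_v^\nu+s_v$. Both $u_v$ and $s_v$ are $\nu$-averages of their values on the leaves under $v$, and
$$
\sum_\ell\nu_\ell s_\ell^2=\tfrac12D_T(g),\qquad\sum_\ell\nu_\ell u_\ell^2=\tfrac12D_T(1). \tag{3}
$$

If a child of $v$ has zero $\nu$-mass, then $c_v(Q,g)=c_v(\nu,g)=0$. For any other internal node, write $H_v=H(\nu_{v0},\nu_{v1})$, and let $\Delta$ denote the value at $v0$ minus the value at $v1$.

The function $H$ is increasing and homogeneous. So $H(Q_{v0},Q_{v1})=\eta H_v$ for some $\eta$ between $h_{v0}$ and $h_{v1}$. We have
$$
\Delta g^\nu+\Delta s=\eta\,\Delta g^Q+(h_{v0}-\eta)g^Q_{v0}+(\eta-h_{v1})g^Q_{v1},
$$
and hence $|\eta\Delta g^Q-\Delta g^\nu|\le|\Delta s|+B|\Delta u|$. Next,
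$$
c_v(Q,g)-c_v(\nu,g)=\sqrt{H_v}\,(\eta\Delta g^Q-\Delta g^\nu)+(1-\sqrt\eta)\,c_v(Q,g).
$$
Since $h_v$ also lies between $h_{v0}$ and $h_{v1}$,
$$
|1-\sqrt\eta|\le|1-\eta|\le|u_v|+|\Delta u|.
$$
Also $|c_v(Q,g)|\le2B\sqrt{2H_v}\le3B\sqrt{H_v}$. Therefore
$$
|c_v(Q,g)-c_v(\nu,g)|\le\sqrt{H_v}\,|\Delta s|+4B\sqrt{H_v}\,|\Delta u|+|u_v|\,|c_v(Q,g)|. \tag{4}
$$

By (1), the sums $\sum_vH_v(\Delta s)^2$ and $\sum_vH_v(\Delta u)^2$ are at most the two quantities in (3).

For the last term, let $u^*(z)=\max_{v\ni z}|u_v|$. For $x>0$, the topmost nodes with $|u_v|>x$ are disjoint and have union $\{u^*>x\}$. Applying (1) to their subtrees gives
$$
\sum_{v:\,|u_v|>x}c_v(Q,g)^2\le B^2Q(u^*>x)\le2B^2\nu(u^*>x).
$$
Integrate against $2x\,dx$. The values of $u$ along the path of a $\nu$-random point form a martingale, so Doob's $L^2$ inequality yields
$$
\sum_vu_v^2c_v(Q,g)^2\le2B^2\int(u^*)^2d\nu\le8B^2\sum_\ell\nu_\ell u_\ell^2 .
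$$

Minkowski's inequality in (4) now gives
$$
\|c(Q,g)-c(\nu,g)\|\le\big(\sqrt{D_T(g)}+7B\sqrt{D_T(1)}\big)/\sqrt2 .
$$
The same bound holds with $P$ in place of $Q$. Add the two bounds and square. ∎

### B.2 Proof of Lemma 2

Let $P_n'$ be the empirical measure of the unselected points. Given $(S,R)$, these points are independent with law $P$. We have
$$
\|\Pi_T\xi\|^2=n\sum_\ell\frac{\big(P_n(g1_\ell)-P_n'(g1_\ell)\big)^2}{P_n(\ell)+P_n'(\ell)} .
$$
The map $(x,y)\mapsto x^2/y$ is convex on $\{|x|\le By\}$, so Jensen's inequality proves (a).

For (b), write
$$
\langle a,\xi\rangle=\sum_i(-1)^{R_i}\beta_i,\qquad\beta_i=a_{i,0}\,g(Z_i^0)-a_{i,1}\,g(Z_i^1).
$$
Then $\sum_i\beta_i^2\le2B^2\|a\|^2$, and $\cosh\beta\le e^{\beta^2/2}$ gives the claim.

For (c), condition on $\tilde Z$ and let $\gamma$ be an independent standard Gaussian vector. Since $\Pi_T$ has rank at most $t$, part (b) gives
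$$
\mathbb Ee^{\|\Pi_T\xi\|^2/(8B^2)}=\mathbb Ee^{\langle\Pi_T\gamma,\xi\rangle/(2B)}\le\mathbb Ee^{\|\Pi_T\gamma\|^2/4}\le2^{t/2}.\qquad∎
$$

## C. Proofs of the Theorems and Lemmas in Sections 4 and 6

Ties in a fixed design cause no difficulty. Replace each coordinate by its rank, breaking ties by index. Every partition induced by a tree is still induced by a tree with the same shape and features.

### C.1 Proof of Theorem 1

Let $I=I(\pi_T;R\mid\tilde Z)$. Given $(S,R)$, the tree is independent of the unselected points. So Lemma 2(a) gives $n\,\mathbb ED_T(g)\le\mathbb E\|\Pi_T\xi\|^2$.

The projection depends only on $\pi_T$. Given $\tilde Z$, apply the Donsker–Varadhan inequality to the law of $(\pi_T,R)$ and the product of its marginals. Lemma 2(c) then gives
$$
\mathbb E\|\Pi_T\xi\|^2\le8\|g\|_\infty^2\,(I+t/2).
$$
Use this with $g=y$ and $g=1$ in Lemma 1. ∎

### C.2 Proof of Lemma 3

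There are at most $4^t$ tree shapes. At each internal node, record the feature, the side of the smaller child, and its size $rk_v$. These records determine the partition from the root downward. Features and sides give at most $(2q)^t$ choices.

We claim that the $i$-th largest of the numbers $rk_v$ is at most $N/i$. Mark the $i$ nodes with the largest values, and consider their $2i$ children. To each child whose subtree contains a marked node, assign a topmost marked node of that subtree. This assignment is injective, and it misses the topmost marked nodes of the whole tree.

So at least $i+1$ of the children have no marked node in their subtrees. These children are disjoint, and each is at least as large as the $i$-th largest value. This proves the claim.

It follows that
$$
\prod_v(1+k_v)\le\prod_{i=1}^t\Big(1+\frac N{ri}\Big)\le\frac{(N/r+t)^t}{t!}\le A,\qquad A=\Big(e\big(1+\tfrac N{rt}\big)\Big)^t .
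$$
For a given shape, the number of sequences $(k_v)$ obeying this bound is at most
$$
\sum_{(k_v)}\frac{A^2}{\prod_v(1+k_v)^2}\le A^2(\pi^2/6)^t .
$$
Finally, $8e^2\pi^2/6<100$. ∎

### C.3 Proof of Lemma 4

Let $A_v$ be the set of points in node $v$ of $T$. We construct the sets $A'_v$ from the root downward, starting with all points.

Apply the original split $(j_v,\theta_v)$ to $A'_v$. If the smaller part has $s$ points, take the $s-r\lfloor s/r\rfloor$ of them nearest the threshold and move them to the other part. The resulting sets are the children in $T'$, which is therefore $r$-rounded. The moved set $E_v$ has at most $r-1$ points. It is empty if the original split leaves all of $A'_v$ on one side.

Fix a leaf $\ell$. Classify the constraints on its path by feature and direction. There are at most $2p$ types.

*Points gained.* A point of $A'_\ell\setminus A_\ell$ violates some constraint, and hence the tightest constraint of that type, imposed at a node $v$. It belongs to $A'_v$ and nevertheless continues toward $\ell$, so it belongs to $E_v$. Thus $|A'_\ell\setminus A_\ell|\le2p(r-1)$.

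*Points lost.* A point of $A_\ell\setminus A'_\ell$ belongs to $E_v$ at the node $v$ where it leaves the path. We show that at most one node of each type removes points of $A_\ell$.

By symmetry, consider the type $x_j\le\theta$. Let $v$ be the first node of this type that removes a point $z\in A_\ell$. The points nearest the threshold were moved, so every point remaining on the path has $x_j<z_j$. Every later node $w$ of this type has $\theta_w\ge z_j$, because $z\in A_\ell$. Its split leaves all of $A'_w$ on one side, so $E_w$ is empty. Thus $|A_\ell\setminus A'_\ell|\le2p(r-1)$. ∎

### C.4 Proof of Lemma 5

Write $\kappa=\min(m,p)$, and let $\Lambda\ge t\log2$ be the right-hand side of the lemma. Let $\mathcal G$ be the set of vectors of norm at most one that are constant on the leaves of some $T\in\mathcal T(t,m)$. Then $0\in\mathcal G$, and
$$
W:=\sup_T\|\Pi_T\zeta\|^2=\Big(\sup_{a\in\mathcal G}\langle a,\zeta\rangle\Big)^2 .
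$$

Fix $0<\delta\le1$ and put $r=1+\lfloor\delta^2m/(32p)\rfloor$. Note that $r\ge\delta^2m/(32\kappa)$. For $a=\sum_\ell a_\ell1_{A_\ell}\in\mathcal G$, take the tree of Lemma 4 and set $a'=\sum_\ell a_\ell1_{A'_\ell}$. Since $\sum_\ell a_\ell^2\le1/m$,
$$
\|a-a'\|^2\le2\sum_\ell a_\ell^2\,|A_\ell\triangle A'_\ell|\le\frac{8p(r-1)}m\le\frac{\delta^2}4 .
$$

The vector $a'$ lies in the ball of radius $3/2$ in a subspace of dimension at most $t$. That ball has a $\delta/2$-net of size at most $(7/\delta)^t$. Lemma 3 counts the subspaces. So the covering numbers of $\mathcal G$ satisfy
$$
\log\mathcal N(\delta)\le t\log\bigg(\frac{700q}{\delta}\Big(\frac{33\kappa N}{\delta^2tm}\Big)^2\bigg)\le C\Lambda+5t\log\frac1\delta .
$$

We use the tail form of Dudley's inequality (Vershynin, 2018, Theorem 8.1.6). For a process with sub-Gaussian increments, it bounds the oscillation on $\mathcal G$ by
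$$
C\Big(\int_0^\infty\sqrt{\log\mathcal N(\delta)}\,d\delta+u\operatorname{diam}\mathcal G\Big)
$$
with probability at least $1-2e^{-u^2}$. Here the integral is at most $C\sqrt\Lambda$ and the diameter is at most $2$. Hence $\mathbb P\big(W>C_1(\Lambda+x)\big)\le2e^{-x}$ for all $x\ge0$, with $C_1$ absolute.

Integration gives $\mathbb Ee^{W/(4C_1)}\le2e^{\Lambda/4}\le e^{2\Lambda}$. Jensen's inequality then gives $\mathbb Ee^{W/(8C_1)}\le e^\Lambda$. ∎

### C.5 Proofs of Theorems 2 and 5

With suprema over $\mathcal T(t,m)$, define
$$
V=\sup_T\|\Pi_T\varepsilon\|^2+n\sup_TD_T(f)+nM^2\sup_TD_T(1),
$$
where $\varepsilon=(\varepsilon_1,\dots,\varepsilon_n)$. We first show that
$$
\mathbb E\,e^{V/(CK^2)}\le e^{n\rho}. \tag{5}
$$

For the first term, condition on the $X_i$ and apply Lemma 5 to $\varepsilon/\sigma$.

For the other two, a tree in $\mathcal T(t,m)$ has at least $m$ supersample points per leaf. So it belongs to the corresponding class $\tilde{\mathcal T}$ on the $2n$ points, and that class does not depend on $R$. By Lemma 2(a),
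$$
n\sup_TD_T(g)\le\mathbb E\Big[\sup_{T\in\tilde{\mathcal T}}\|\Pi_T\xi\|^2\ \Big|\ S,R\Big].
$$
By Lemma 2(b), Lemma 5 applies to $\xi/(\sqrt2\|g\|_\infty)$ given $\tilde Z$. With $N=2n$, its right-hand side is at most $2n\rho$. Jensen's and Hölder's inequalities now give (5).

**Theorem 2.** We have $c(P,y)=c(P,f)$ and $c(P_n,y)=c(P_n,f)+c(P_n,y-f)$. By (1), $\|c(P_n,y-f)\|^2\le\|\Pi_T\varepsilon\|^2/n$. Lemma 1 therefore gives $\mathrm{gen}(T)\le392V/n$.

Applying Jensen's and Markov's inequalities to (5) gives the bounds involving $\rho$. Finally, (1) implies $\mathrm{gen}(T)\le2P_n(y^2)+2M^2$, whose expectation is at most $4K^2$.

**Theorem 5.** Put $Q=P_n$, and let $D_\ell(g)$ be the term of $D_T(g)$ at the leaf $\ell$. Write $\bar\varepsilon_\ell$ for the mean noise in that leaf, and let $\mu_\ell=f^P_\ell$.

If $P_\ell>2Q_\ell$, then $D_\ell(1)\ge P_\ell/6$. Because of clipping, the leaf contributes at most $4M^2P_\ell\le24M^2D_\ell(1)$.

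If $P_\ell\le2Q_\ell$, use the identity $Q_\ell(f^Q_\ell-\mu_\ell)=(Q-P)\big((f-\mu_\ell)1_\ell\big)$ and the bound $Q_\ell\ge(Q_\ell+P_\ell)/3$. Clipping can only reduce the error, so the leaf contributes at most
$$
4Q_\ell\bar\varepsilon_\ell^2+4Q_\ell(f^Q_\ell-\mu_\ell)^2\le4Q_\ell\bar\varepsilon_\ell^2+24D_\ell(f)+24M^2D_\ell(1).
$$

Summing over leaves gives $\|\hat f_T-f_T\|_{L^2(P)}^2\le24V/n$. The error is also at most $4M^2$, so (5) finishes the proof. ∎

## D. Proofs of the Theorems in Section 5

Call $n\,c_v(P_n,y)^2$ the *gain* of a split. Suppose a node holds $b$ observations and one child holds a subset $L$ of size $a$. Then the gain is $\langle u_L,Y\rangle^2$, where
$$
u_L=\frac{1_L-a/b}{\sqrt{H(a,b-a)}}
$$
is a unit vector on those $b$ observations.

### D.1 Proof of Theorem 3

Take $\sigma=1$. At the cost of a factor two, assume that $t$ is a power of two. Let $s=\lfloor n/t\rfloor\ge m$.

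We use Sudakov's inequality (Vershynin, 2018, Theorem 7.4.1). If $J$ vectors $u_k$ have pairwise distances at least one and $Y$ is standard Gaussian, then $\mathbb E\max_k\langle u_k,Y\rangle\ge c\sqrt{\log J}$. In particular, $\mathbb E\max_k\langle u_k,Y\rangle^2\ge c\log J$.

*Choosing features.* Use a complete tree on feature 1 to cut the sample into $t/2$ blocks of sizes $b\ge2s$. Split each block at rank $a=\lfloor b/2\rfloor$, along the feature with the largest gain. The expected gain is at least one, since this holds for any single feature.

Features $2,\dots,p$ give independent uniform subsets of size $a$. For two of them,
$$
\langle u_L,u_{L'}\rangle=\frac{|L\cap L'|-a^2/b}{H(a,b-a)},\qquad H(a,b-a)\ge\frac{2b}9 .
$$
Hoeffding's inequality for sampling without replacement gives
$$
\mathbb P\big(\langle u_L,u_{L'}\rangle>1/2\big)\le e^{-2(b/9)^2/a}\le e^{-4b/81}.
$$
For $p\ge2$, take $J=\min\{p-1,\lfloor e^{b/50}\rfloor\}$ of these features. With probability at least $1/2$, their vectors have pairwise distances at least one.

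Combining Sudakov's inequality with the lower bound of one, the expected gain per block is at least $c\min\{\log(2p),b\}$ for every $p\ge1$. Summing over blocks gives
$$
\mathbb E\sup_TG_0(T)\ge c\min\{1,(t/n)\log(2p)\}. \tag{6}
$$

*Choosing positions.* Now cut along feature 1 into $t/4$ blocks of sizes $b\ge4s$. In each block, mark $J=\lfloor b/m\rfloor-2$ disjoint runs $L_1,\dots,L_J$ of $m$ consecutive points, leaving at least $m$ points at each end. Then $J\ge\max(2,s/m)$, so $J^2\ge2s/m$.

Two further splits isolate any chosen run $L_k$. By (1), their total gain is the squared norm of the projection of $Y$ onto the zero-sum vectors that are constant on the three resulting intervals. It is therefore at least $\langle u_{L_k},Y\rangle^2$.

The vectors $u_{L_k}$ have negative pairwise inner products, so Sudakov's inequality applies. Summing over blocks gives
$$
\mathbb E\sup_TG_0(T)\ge c\,(t/n)\log(2s/m). \tag{7}
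$$

Both constructions lie in $\mathcal T(t,m)$ and have depth $\log_2t$. Since $\log\frac{2pn}{tm}\le\log(2p)+\log\frac{2s}m$, the larger of (6) and (7) proves the theorem. ∎

### D.2 Proof of Theorem 4

Call a set of observations *mixed* if its mean label lies in $[-1/2,1/2]$. Put
$$
k=\min\{\lceil m/4\rceil,\ \lfloor(\log p)/17\rfloor\}.
$$
If the constant $C$ in the theorem is large enough, then $k\ge1$ and $k\ge c\min(m,\log p)$.

*One feature.* Fix a mixed set of $b\ge2m$ observations, and let $a=\lfloor b/2\rfloor$. Generate a uniform subset $L$ of size $a$ by drawing $a$ disjoint pairs uniformly and choosing one member of each with a fair coin.

The number $J$ of pairs with opposite labels is at most $a$ and has mean at least $3a/8$. So $\mathbb P(J\ge a/4)\ge1/6$. On this event $J\ge k$. Given the pairs, the gain is $(S_J+z)^2/H(a,b-a)$, where $S_J$ is a sum of $J$ independent signs and $z$ is fixed.

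Divide the signs into $k$ groups of size at least $J/(2k)$. By the Paley–Zygmund inequality and symmetry, a sum of $s$ signs is at least $\sqrt s/2$ with probability at least $3/32$. Hence
$$
\mathbb P\big(S_J\ge\sqrt{kJ/8}\big)\ge(3/32)^k,
$$
and the same holds for $-S_J$. Use the tail whose sign agrees with $z$, and note that $H(a,b-a)\le a$. The gain is then at least $k/32$ with probability at least
$$
\tfrac16(3/32)^k\ge64^{-k}\ge p^{-1/4}.
$$

*All nodes.* Describe a path by listing, at each step, the feature, the side and the number of observations kept. There are at most $(4pn)^D$ descriptions of length at most $D$.

For a fixed description, the resulting set depends only on the features that it names. Condition on these features and on the labels. At least $p/2$ other features remain, and their median splits are independent and uniform. By a union bound, the probability that some described mixed set of size at least $2m$ has no median split of gain at least $k/32$ is at most
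$$
(4pn)^D\exp(-p^{3/4}/2)\le1/4 .
$$
The last inequality uses $p\ge C(D\log n)^2$. Median splits are admissible because $\alpha\le1/3$. So, outside this event, every mixed internal node of the greedy tree has gain at least $k/32$.

*The total.* By Chebyshev's inequality, the overall mean label has absolute value at most $1/4$ with probability at least $3/4$. Suppose that both good events hold, and consider the topmost nodes that are not mixed.

If they contain at least $n/2$ observations, then (1) gives $G_0(T)\ge\frac18-\frac1{16}=\frac1{16}$.

Otherwise, at least $n/2$ observations lie in leaves all of whose ancestors are mixed. Each leaf has fewer than $2m$ observations. So there are at least $n/(4m)$ such leaves, with at least $n/(8m)$ distinct parents. These parents give $G_0(T)\ge k/(256m)$. ∎
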